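# Non-Gradient Correctors Can Destabilize the On-Policy Adjoint Schrödinger Bridge Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adjoint Schrödinger Bridge Sampler (ASBS) of Liu et al. (2025) alternates two regressions, one for a drift and one for a corrector. Its convergence theory identifies this alternation with Iterative Proportional Fitting, which requires the corrector to be a gradient. The learned corrector, however, is an unconstrained vector field. We ask what later stages do to an error that is not a gradient, when Adjoint Matching is run on simulated trajectories and solved exactly. For strongly convex energies, the Schrödinger bridge is the only fixed point, and small errors decay geometrically. For multi-well energies the bridge can be unstable, already in dimension four. In higher dimensions, each stage can multiply the error by more than any prescribed factor. An arbitrarily small error can then move the sampler almost to the maximal total variation distance from its target, and damping does not restore stability. The proof constructs bridges on which one stage performs a triangular truncation of a symmetric contraction.

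## 1 Introduction

A diffusion sampler draws from a Boltzmann distribution $\nu\propto e^{-E}$ on $\mathbb R^d$ by learning the drift of

$$dX_t=u_t(X_t)\,dt+dW_t,\qquad X_0\sim\mu, \tag{1}$$

so that $X_1\sim\nu$. Adjoint Sampling (Havens et al., 2025) does this for a Dirac source using Adjoint Matching (AM; Domingo-Enrich et al., 2025). Liu et al. (2025) allow a general source by adding a corrector $h$, learned by Corrector Matching (CM). At their critical points, the two regressions of stage $k$ satisfy

$$u^{(k)}_t(x)=-\mathbb E^{u^{(k)}}\big[(\nabla E+h^{(k-1)})(X_1)\mid X_t=x\big], \tag{2}$$

$$h^{(k)}(y)=\mathbb E^{u^{(k)}}\big[X_0-X_1\mid X_1=y\big]. \tag{3}$$

If $h^{(k-1)}$ is a gradient, then (2) solves a stochastic control problem and $h^{(k)}$ is again a gradient. The stage is then one round of Iterative Proportional Fitting (IPF). This is how Liu et al. obtain convergence to the Schrödinger bridge (SB).

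Their corrector network outputs a general vector field, so its regression error need not be a gradient. After such an error, (2) and (3) still make sense, but they no longer describe IPF. This raises a question:

> *Is the Schrödinger bridge a stable fixed point of (2)–(3) among all vector fields?*

The question is specific to learned correctors. With a Dirac source, (3) returns the right corrector whatever the drift, and no error passes to the next stage. Table 1 summarizes the answer for sources with a density.

**Table 1.** The effect of exact stages on a small corrector error.

| Error | Energy | Outcome | Reference |
|---|---|---|---|
| Gradient | General | Sampler stays close to the target | IPF theory; Proposition 3.1 |
| Arbitrary | Strongly convex | Geometric decay | Theorem 3.2 |
| Arbitrary | Multi-well | Geometric growth is possible, at any rate | Theorem 3.3 |

Our contributions are as follows.

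- We show that a stage is well defined for non-gradient correctors, and we compute its derivative at the bridge.
- For strongly convex energies, we prove uniqueness of the fixed point and local convergence at a dimension-free rate.
- We construct smooth energies for which the bridge is nonlinearly unstable, with an arbitrarily large growth factor. The instability changes the sampled distribution.

## 2 Preliminary

**Setting.** We use zero base drift, as ASBS does, and unit noise. A general noise schedule reduces to this by a time change and a rescaling. Throughout we assume:

**(A)** The source is $\mu=e^{-U}$, where $U-|x|^2/(2b)$ is convex and may take the value $+\infty$. The energy has a bounded Hessian and is the sum of a smooth strongly convex function and a smooth Lipschitz function.

A *truncated Gaussian* is a Gaussian conditioned on a bounded convex set. Gaussian and truncated Gaussian sources satisfy (A).

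**Schrödinger bridge.** Write $p^u$ for the law of (1), and $p^\star$ for the bridge, whose drift is $u^\star$. Given its endpoints, $p^\star$ is a Brownian bridge. Its endpoint law is the unique coupling of $\mu$ and $\nu$ of the form (Léonard, 2014)

$$e^{x\cdot y-\Phi(y)-\ell(x)}\,\mu(dx)\,dy,\qquad \ell(x)=\log\int e^{x\cdot y-\Phi(y)}dy. \tag{4}$$

Put $\phi(y)=\log\int e^{x\cdot y-\ell(x)}\mu(dx)$. Then $\Phi=E+\phi$ up to a constant, and the exact corrector is $h^\star(y)=\nabla\phi(y)-y$. Since $\ell$ is convex, the Brascamp–Lieb inequality gives

$$0\preceq\nabla^2\phi(y)=\operatorname{Cov}(X_0\mid X_1=y)\preceq bI. \tag{5}$$

Unless marked otherwise, expectations refer to $p^\star$ and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $Q_tf(x)=\mathbb E[f(X_1)\mid X_t=x]$.

**The stage map.** Suppose that $\operatorname{supp}\mu$ has finite diameter $\mathsf r$. We follow the error $e=h-h^\star$ in the set

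$$\mathcal B=\{e:\ |e|\le\mathsf r\text{ pointwise}\}\subset L^2(\nu;\mathbb R^d).$$

Every output of (3) has its error in $\mathcal B$. For each $e\in\mathcal B$, equation (2) has exactly one solution of linear growth (Lemma B.1). A stage therefore defines a map $\mathcal S:\mathcal B\to\mathcal B$ with $\mathcal S(0)=0$. The *damped* stage is $\mathcal S_\eta=(1-\eta)I+\eta\mathcal S$, for $\eta\in(0,1]$.

**On-policy and reciprocal sampling.** Equation (2) is the critical-point equation of AM when $(X_t,X_1)$ comes from a simulated trajectory, as in Liu et al. (2025, Appendix A.1). Their main algorithm instead redraws $X_t$ from the Brownian bridge between the simulated endpoints. For a gradient corrector, the IPF iterate is a critical point of both versions. For other correctors the versions differ, and our theorems concern (2).

## 3 Stability of ASBS on Vector Fields

Proofs not given in the main text are in Appendix B.

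### 3.1 Two Stable Regimes

We first record what classical IPF theory gives.

**Proposition 3.1 (Gradient errors).** *Let $\mu$ have bounded support. There is a constant $K$ such that, whenever $e^{(0)}\in\mathcal B$ is a gradient,*

$$\mathrm{TV}\big(p_1^{u^{(k)}},\nu\big)\le K\|e^{(0)}\|\qquad\text{for all }k\ge1.$$

For strongly convex energies, the gradient assumption can be dropped.

**Theorem 3.2 (Convex energies are stable).** *Let $\mu$ have bounded support, and let $\nabla^2E\succeq\alpha I$ with $\alpha>0$.*

1. *The only fixed point of $\mathcal S$ is $0$.*
2. *For every $\theta\in(\sqrt{b/(b+\alpha)},1)$ there are $\delta,K>0$ such that $\|\mathcal S^k(e)\|\le K\theta^k\|e\|$ for all $k$, whenever $e\in\mathcal B$ and $\|e\|\le\delta$.*

### 3.2 Instability for Multi-Well Energies

Our main result shows that the two assumptions cannot both be dropped.

**Theorem 3.3 (Instability of the bridge).** *For every $M>1$, there are a dimension $d\le e^{O(M^2)}$, a truncated Gaussian source and an energy satisfying (A) with the following property.*

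*For every damping $\eta\in(0,1]$ there are $c,K>0$ such that, for every $k$, some $e^{(0)}\in\mathcal B$ satisfies*

$$\|e^{(0)}\|\le K\big(1+\eta(M-1)\big)^{-k}\qquad\text{and}\qquad \mathrm{TV}\big(p_1^{u^{(k+1)}},\nu\big)\ge c. \tag{6}$$

*Here $e^{(j+1)}=\mathcal S_\eta(e^{(j)})$, with every stage solved exactly. For some $M>1$, one can take $d=4$.*

Stage $0$ may be any stage at which a regression error has occurred. A single error of size $\delta$ can thus spoil the sampler after $O(\log(1/\delta))$ exact stages. By Proposition 3.1, a gradient error cannot do this to the undamped iteration on the same problem.

**Corollary 3.4.** *For $\eta=1$ and any $M>1$, the constant $c$ in (6) can be made arbitrarily close to $1$ by increasing the dimension.*

*Proof.* Take $l$ independent copies of the example and of its initial error. By uniqueness in (2), the stages act on each copy separately. The initial norm is multiplied by $\sqrt l$. Hoeffding's inequality shows that the total variation distance is at least $1-2e^{-lc^2/2}$. ∎

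## 4 Theoretical Analysis

We prove Theorem 3.3 in three steps. The first is to differentiate a stage.

The Jacobian $J_t=\nabla u_t^\star$ is symmetric and bounded (Appendix A). Let $A_{t,r}$ solve $\partial_rA_{t,r}=J_r(X_r)A_{t,r}$ with $A_{t,t}=I$. For $e\in L^2(\nu;\mathbb R^d)$, define

$$\bar V_t=-\mathbb E[A_{t,1}^\top e(X_1)\mid X_t],\qquad \Psi_e=\int_0^1\bar V_t\cdot dW_t,$$

$$\Lambda e(y)=\operatorname{Cov}(X_0,\Psi_e\mid X_1=y),\qquad \mathcal Oe(y)=\mathbb E[\Psi_e\mid X_1=y]. \tag{7}$$

**Theorem 4.1 (Derivative of a stage).** *The operators $\Lambda$ and $\mathcal O$ are compact on $L^2(\nu)$. If $\mu$ has bounded support, then $\mathcal S$ is continuous on $\mathcal B$. Moreover, as $\|e\|\to0$ in $\mathcal B$, the solution $u$ of (2) satisfies*

$$\mathcal S(e)=\Lambda e+o(\|e\|),\qquad \frac{dp_1^u}{d\nu}=1+\mathcal Oe+o(\|e\|)\qquad\text{in }L^2(\nu).$$

On gradients, $\Lambda$ is the familiar linearization of IPF. Indeed, if $e=\nabla\zeta$, then $\bar V_t=-\nabla Q_t\zeta(X_t)$, so

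$$\Psi_{\nabla\zeta}=Q_0\zeta(X_0)-\zeta(X_1),\qquad \Lambda\nabla\zeta=\nabla\,\mathbb E[Q_0\zeta(X_0)\mid X_1=\cdot\,]. \tag{8}$$

These identities extend from test functions to $H^1(\nu)$ by density.

Say that a bridge has a *visible $M$-mode* if $\Lambda$ has an eigenvalue with real part greater than $M$ on whose generalized eigenspace $\mathcal O$ is nonzero. The second step turns such a mode into an orbit of the nonlinear iteration.

**Theorem 4.2 (Visible modes give instability).** *If $\mu$ has bounded support and the bridge has a visible $M$-mode with $M>1$, then the property stated in Theorem 3.3 holds.*

The third step constructs visible modes. Let $m=2n+1$ with $n\ge1$. Call a symmetric $m\times m$ matrix $C$ *admissible* if $0\prec C\prec I$ and its lower right $n\times n$ block is diagonal. Obtain $C^\circ$ from $C$ by setting to zero the triangle of entries

$$(n+1+i,\ j),\qquad 1\le i<j\le n+1. \tag{9}$$

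**Theorem 4.3 (A stage can perform triangular truncation).** *Let $C$ be admissible, and suppose that $C^\circ$ has a real eigenvalue $\lambda>M>1$. Then some bridge on $\mathbb R^{m+1}$ satisfying (A) has a visible $M$-mode. Its source can be chosen Gaussian, or truncated Gaussian.*

The construction uses one multi-well coordinate and $m$ Gaussian coordinates. The error is a shear, which pushes the Gaussian coordinates by an amount depending on the well. Each Gaussian coordinate responds at its own time scale, and only some of the wells can be told apart at that scale. CM then mixes the responses through $C$. The wells that cannot be told apart remove the entries (9).

Triangular truncation is not uniformly bounded in operator norm, so the resulting matrix can expand. Section 6 gives explicit choices of $C$.

## 5 Related Works

**Convergence of IPF.** Monotonicity and convergence of IPF go back to Csiszár (1975) and Rüschendorf (1995). De Bortoli et al. (2021) treat the dynamic version. Exponential rates under convexity assumptions are due to Conforti et al. (2023) and Chiarini et al. (2024), among others. These results iterate scalar potentials, so they concern only gradient correctors.

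**Extensions of ASBS.** Blessing et al. (2026) report that alternating schemes are often unstable in practice, and replace them with a single damped objective. Koshizuka et al. (2026) stabilize IPF with trust regions and importance weights, and analyze the exact path-space iteration.

Kholkin et al. (2026) alternate on-policy AM with CM to fine-tune a pretrained bridge. They prove convergence from a gradient initialization through IPF. With a Brownian reference and zero reward, the critical-point equation of their controller is (12) below, so Theorem 3.3 applies to that scheme as well.

**Non-conservative scores.** Learned scores typically have curl (Chao et al., 2023). Horvat and Pfister (2024) and Khelifa et al. (2026) identify non-gradient components of a score error that do not affect the marginals. Sarkar (2026) shows that the Burgers evolution of the score preserves zero curl. We know of no earlier analysis of how non-gradient errors propagate across AM and CM stages.

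**Techniques.** Unboundedness of triangular truncation is classical (Kwapień and Pełczyński, 1970). Our uniqueness proof uses martingale drifts in the manner of Lehec (2013). Theorem 4.2 adds a degree argument to the usual cone proof of nonlinear instability (see Henry, 1981).

## 6 Examples

By Theorems 4.2 and 4.3, the following matrices complete the proof of Theorem 3.3.

**Dimension four.** For $n=1$, take

$$I-C=\frac1{15}\begin{pmatrix}6&5&5\\5&6&3\\5&3&6\end{pmatrix},\qquad I-C^\circ=\frac1{15}\begin{pmatrix}6&5&5\\5&6&3\\5&0&6\end{pmatrix}.$$

The eigenvalues of $I-C$ are $1/5$ and $(15\pm\sqrt{209})/30$, so $C$ is admissible. Since $\det(I-C^\circ)=-9/15^3<0$, the matrix $C^\circ$ has a real eigenvalue greater than $1$.

**Arbitrarily fast growth.** Let $H_0$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $1/(i-j)$. Hilbert's inequality states that $\|H_0\|\le\pi$. Write $\triangle$ for the strictly lower triangular part. Testing on the constant vector gives

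$$\kappa:=\|\triangle H_0\|\ge\log n-1.$$

Choose unit vectors $x,p$ with $(\triangle H_0)x=\kappa p$, and set

$$v=x-H_0^\top p,\qquad r=\triangle(pv^\top)x,\qquad a=(1+r\cdot p)p-r,$$

$$H=\tfrac1{13}\big[\,a\ \ \ H_0+pv^\top\big]\in\mathbb R^{n\times(n+1)}.$$

We have $|r|\le|v|\le1+\pi$ and $|a|\le2+\pi$. Hence $\|H\|\le(3+3\pi)/13<1$, and

$$C=\frac12\begin{pmatrix}I&H^\top\\H&I\end{pmatrix}$$

is admissible. Let $H^\circ$ keep the entries $H_{ij}$ with $j\le i$, and put $\kappa'=\kappa+1+r\cdot p\ge\log n-5$. By construction,

$$H^\top p=\tfrac1{13}(1,x),\qquad H^\circ(1,x)=\tfrac{\kappa'}{13}\,p.$$

For large $n$, the matrix $C^\circ$ therefore has the real eigenvalue $\frac12+\frac1{26}\sqrt{\kappa'}$. This exceeds $M$ in dimension $d=2n+2\le e^{O(M^2)}$. ∎

## 7 Conclusion and Limitation

Convergence of IPF does not imply stability of the matching iteration that implements it. Stability holds for gradient correctors and for strongly convex energies, and it can fail at any exponential rate otherwise. Liu et al. suggest parametrizing the corrector by a potential in order to compute importance weights. Our results give an independent reason to do so.

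The theorems do not cover reciprocal sampling. The examples have widely separated scales and very unequal well weights, and we do not claim that they explain the instabilities seen on benchmarks. Theorem 3.3 does not describe an orbit after it leaves the neighborhood of the bridge. Dimensions two and three remain open, as does global convergence for convex energies.

## Appendix A: Additional Preliminary

Below, $K$ denotes a constant that may change from line to line.

**Regularity of the bridge.** We have $u^\star_t=\nabla\log\varphi_t$, where $\varphi_t$ is the heat flow of $e^{|y|^2/2-\Phi(y)}$ for time $1-t$. Differentiating gives

$$J_t=\mathbb E[I-\nabla^2\Phi(X_1)\mid X_t]+\operatorname{Cov}(X_1-\nabla\Phi(X_1)\mid X_t).$$

With $\rho=t/(1-t)$, the law of $X_1$ given $X_t$ is proportional to

$$\exp\big(\omega\cdot y-\rho|y|^2/2-\Phi(y)\big)\,dy,\qquad \omega=X_t/(1-t). \tag{10}$$

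By (A) and (5), $\Phi$ has a bounded Hessian and is $\alpha_0$-strongly convex up to a Lipschitz function, for some $\alpha_0>0$. For independent samples $y,y'$ of (10), integration by parts gives

$$(\alpha_0+\rho)\,\mathbb E|y-y'|^2\le2d+K\,\mathbb E|y-y'|.$$

The covariance of (10) is therefore $O(1-t)$. Thus $J$ is bounded and $J_t(X_t)\to I-\nabla^2\Phi(X_1)$. If $\mathcal L_t$ is the generator of the bridge, the heat equation gives

$$(\partial_t+\mathcal L_t)u^\star=0,\qquad(\partial_t+\mathcal L_t)J=-J^2.$$

**Hypercontractivity.** The variable $X_t$ is a Lipschitz function of $X_0$ and of $W$, the latter in the Cameron–Martin norm. By the Bakry–Émery criterion and the Gaussian log-Sobolev inequality, every marginal satisfies $\operatorname{Ent}(g^2)\le2c_0\mathbb E|\nabla g|^2$. Here $c_0$ depends only on $b$ and $\sup\|J\|$.

We follow Gross (1975). For smooth positive $f$, put $g=Q_tf$ and let $q=q(t)$. Itô's formula gives

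$$\frac{d}{dt}\log\|g(X_t)\|_{q}=\frac{1}{\mathbb Eg^q}\Big(\frac{\dot q}{q^2}\operatorname{Ent}(g^q)+\frac{q-1}{2}\,\mathbb E\big[g^{q-2}|\nabla g|^2\big]\Big).$$

This is nonnegative when $\dot q=-(q-1)/c_0$. Hence, for $p>1$,

$$\|Q_tf(X_t)\|_q\le\|f(X_1)\|_p\qquad\text{when }q-1=(p-1)e^{(1-t)/c_0}. \tag{11}$$

**Spectral perturbation.** If bounded operators converge in norm, then their Riesz projections around an isolated eigenvalue of the limit converge in norm. If that eigenvalue has finite multiplicity, it is a limit of eigenvalues (Kato, 1976, Chapter IV).

## Appendix B: Proofs

### B.1 Preliminary Results

**Lemma B.1 (Well-posedness).** *For bounded $e$, equation (2) has a unique Borel solution $u=u^\star+v$ of linear growth. It is characterized by*

$$v_t(x)=-\mathbb E^{u}[A_{t,1}^\top e(X_1)\mid X_t=x], \tag{12}$$

*and $|v|\le K\sup|e|$. If $\mu$ has bounded support, then $\mathcal S$ is continuous on $\mathcal B$.*

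*Proof.* Put $V_r=v_r(X_r)$ and $V_1=-e(X_1)$, and start (1) at $(t,x)$. The process $u^\star_r(X_r)-\int_t^rJV$ is a martingale, and $u_1^\star=-\nabla E-h^\star$. So (2) holds exactly when $V_r+\int_t^rJV$ is a martingale. This is equivalent to $A_{t,r}^\top V_r$ being a martingale, which is (12). The bound on $v$ follows because $A$ is bounded.

Write $\mathcal P_e(v)$ for the right side of (12). For uniformly bounded $e,e'$, Girsanov's theorem and Pinsker's inequality give

$$|\mathcal P_e(v)-\mathcal P_{e'}(v')|^2(t,x)\le K\,\mathbb E^{u}\Big[|e-e'|^2(X_1)+\int_t^1|v_r-v'_r|^2(X_r)\,dr\ \Big|\ X_t=x\Big].$$

Taking $e=e'$ shows that a power of $\mathcal P_e$ is a contraction in the supremum norm. This gives existence and uniqueness.

For two solutions, Gronwall's inequality gives $\mathrm{KL}(p^u\|p^{u'})\le K\,\mathbb E^u|e-e'|^2(X_1)$. Since $p^u$ is equivalent to $p^\star$, this tends to zero as $e'\to e$ in $\mathcal B$. The conditional means of the bounded variable $X_0$ then converge in measure, and hence in $L^2(\nu)$. ∎

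**Lemma B.2 (Compactness).** *For each $a$, the set $\{\Psi_e:|e|\le a\}$ is relatively compact in $L^2$. Moreover,*

$$\sup_{\|e\|\le1}\big\|\Psi_{e\mathbf 1\{|e|>a\}}\big\|\to0\qquad\text{as }a\to\infty,$$

*at a rate depending only on $b$ and $\sup\|J\|$. In particular, $e\mapsto\Psi_e$ is compact.*

*Proof.* For $t<1$, the law of $X_1$ given $X_t$ has a density. Weak-\* convergence of $e$ in $L^\infty$ therefore implies bounded pointwise convergence of $\bar V$. The Itô isometry gives the first claim.

For the second, apply (11) with $q=2$ and the corresponding $p(t)<2$. It bounds the squared norm by $K\int_0^1a^{2-4/p(t)}dt$, which tends to zero. ∎

### B.2 Missing Proofs in Main Paper

**Proof of Theorem 4.1.** By (5), $\|\Lambda e\|\le\sqrt b\,\|\Psi_e\|$, and clearly $\|\mathcal Oe\|\le\|\Psi_e\|$. Compactness and continuity now follow from the two lemmas.

Let $\delta=\|e\|\to0$ in $\mathcal B$. Let $\mathcal E_{t,r}$ be the stochastic exponential of $\int_t^rV\cdot dW$ under $p^\star$. Since $V$ is bounded, so is each conditional moment of $\mathcal E_{t,1}$. By (12),

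$$V_t=-\mathbb E[\mathcal E_{t,1}A_{t,1}^\top e(X_1)\mid X_t],\qquad\text{and hence}\qquad\|V_t\|\le K\delta. \tag{13}$$

In particular, $\mathcal E_{t,1}\to1$ in every $L^q$ with $q<\infty$. Hölder's inequality gives

$$|V_t-\bar V_t|\le K\,\mathbb E\big[|\mathcal E_{t,1}-1|^3\mid X_t\big]^{1/3}\,\big(Q_t|e|^{3/2}\big)^{2/3}.$$

Fix $t<1$. The first factor is bounded and tends to zero in probability. By (11), the second has $L^q$ norm at most $\delta$ for some $q>2$. Dominated convergence in $t$ then gives $\int_0^1\|V_t-\bar V_t\|^2dt=o(\delta^2)$.

Put $\Psi_t=\int_0^t\bar V\cdot dW$ and $r_t=\mathcal E_{0,t}-1-\Psi_t$. Then

$$dr_t=(r_tV_t+\Psi_tV_t+V_t-\bar V_t)\cdot dW_t.$$

By Lemma B.2, the variables $(\Psi_t/\delta)^2$ are uniformly integrable. Since $V$ is bounded and tends to zero in measure, $\int\|\Psi_tV_t\|^2dt=o(\delta^2)$. Gronwall's inequality yields

$$dp^u/dp^\star=1+\Psi_e+o(\delta)\qquad\text{in }L^2.$$

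Conditioning on $X_1$ gives the expansion of $dp_1^u/d\nu$. Bayes' formula gives $(dp_1^u/d\nu)\,\mathcal S(e)=\Lambda e+o(\delta)$. Finally, $\mathcal S(e)$ is bounded and tends to zero in measure. Uniform integrability therefore gives $(\mathcal Oe)\,\mathcal S(e)=o(\delta)$, and the expansion of $\mathcal S$ follows. ∎

**Proof of Proposition 3.1.** Let $e=\nabla\zeta$ and $\gamma=\log Q_0(\exp(-\zeta))$. The field $v_t=\nabla\log Q_t(\exp(-\zeta))$ solves (12), so

$$dp^u/dp^\star=\exp\big(-\gamma(X_0)-\zeta(X_1)\big).$$

The next error is $\nabla\zeta^+$, where $\zeta^+=\log\mathbb E[\exp(-\gamma(X_0))\mid X_1]$.

The updates of $\gamma$ and $\zeta$ alternately minimize $\mathbb E[\gamma+\zeta+\exp(-\gamma-\zeta)]-1$. After each update of $\gamma$, this quantity equals $\mathrm{KL}(p^\star\|p^u)$. That divergence is therefore nonincreasing in the stage. By (13), its first value is at most $K\|e\|^2$. Pinsker's inequality concludes the proof. ∎

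**Proof of Theorem 3.2.** *Part 1.* Let $\mathcal S(e)=e$, and let $X$ have law $p^u$. Let $X^\star$ solve the bridge equation with the same initial point and Brownian motion. In this part, expectations refer to this coupling. Put

$$\Delta_t=u_t^\star(X^\star_t)-u_t(X_t),\qquad\xi=X_1^\star-X_1=\int_0^1\Delta_t\,dt,$$

$$B_f=f(X_1+\xi)-f(X_1)-\nabla f(X_1)\cdot\xi.$$

The finite quantity $\mathsf H=\mathrm{KL}(p^u\|p^\star)$ is the excess of the cost $\mathbb E[\frac12\int|u|^2+\Phi(X_1)-\frac12|X_1|^2]$ over its value at $u^\star$. Since $\Delta$ is adapted, (2) gives

$$\mathbb E\int_0^1u_t\cdot\Delta_t\,dt=\mathbb E[(X_1-\nabla\Phi(X_1)-e(X_1))\cdot\xi].$$

Expanding the cost of $X^\star$ around $X$, we obtain

$$\mathsf H=\mathbb E[e(X_1)\cdot\xi-B_\phi]-\mathbb EB_E-\tfrac12\mathbb E\int_0^1|\Delta_t-\xi|^2dt. \tag{14}$$

The fixed-point equation says that $e(y)=\mathbb E^u[X_0\mid X_1=y]-\nabla\phi(y)$. Also, $\xi\mapsto\phi(y+\xi)-\phi(y)$ is the log-Laplace transform of $p^\star_{0|1}(\cdot\mid y)$. The Donsker–Varadhan inequality gives, for every value of $\xi$,

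$$e(X_1)\cdot\xi-B_\phi\le\mathrm{KL}\big(p^u_{0|1}(\cdot\mid X_1)\,\|\,p^\star_{0|1}(\cdot\mid X_1)\big).$$

By the chain rule, the right side has mean at most $\mathsf H$. Since $B_E\ge\alpha|\xi|^2/2$, equation (14) forces $\xi=0$ and $\Delta=0$. Thus $p^u=p^\star$ and $e=0$.

*Part 2.* Work under $p^\star$. Let $\dot\xi_t=J_t\xi_t+\bar V_t$ with $\xi_0=0$. Then $\xi_1=\int_0^1A_{t,1}\bar V_t\,dt$, so

$$\|\Psi_e\|^2=-\mathbb E[e(X_1)\cdot\xi_1].$$

The drift of $\xi_t^\top J_t\xi_t$ is $2\dot\xi_t^\top J_t\xi_t-|J_t\xi_t|^2=|\dot\xi_t|^2-|\bar V_t|^2$. Since $J_1=I-\nabla^2\Phi$ and $\int|\dot\xi|^2\ge|\xi_1|^2$,

$$\mathbb E[\xi_1^\top\nabla^2\Phi(X_1)\,\xi_1]\le\|\Psi_e\|^2.$$

Define the equivalent norm $\|e\|_*^2=\int e^\top(\nabla^2\Phi)^{-1}e\,d\nu$. The last two displays and Cauchy–Schwarz give $\|\Psi_e\|\le\|e\|_*$.

By (5), $\operatorname{Cov}(X_0\mid X_1)\preceq\frac b{b+\alpha}\nabla^2\Phi(X_1)$. Conditional Cauchy–Schwarz in (7) then gives

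$$\|\Lambda e\|_*^2\le\tfrac b{b+\alpha}\|\Psi_e\|^2\le\tfrac b{b+\alpha}\|e\|_*^2.$$

By Theorem 4.1, $\|\mathcal S(e)\|_*\le\theta\|e\|_*$ near $0$. Iterating proves the claim. ∎

**Proof of Theorem 4.2.** Put $\Lambda_\eta=(1-\eta)I+\eta\Lambda$, and let $\lambda$ be the visible eigenvalue. Choose $r$ with

$$1+\eta(M-1)<r<|1-\eta+\eta\lambda|$$

such that the circle of radius $r$ misses the spectrum of $\Lambda_\eta$. Split $L^2(\nu)=\mathcal U\oplus\mathcal W$ according to the spectrum outside and inside this circle. Then $\mathcal U$ is finite-dimensional, and $\mathcal O$ is nonzero on it.

In a suitable equivalent norm $|\cdot|_\circ$, the operator $\Lambda_\eta$ expands $\mathcal U$ by a factor greater than $r$ and has norm less than $r$ on $\mathcal W$. Fix a unit vector $x^*\in\mathcal U$ with $\mathcal Ox^*\ne0$. Choose $\kappa>0$ so small that

$$\|\mathcal O(x^*+w)\|_{L^1}\ge\tfrac12\|\mathcal Ox^*\|_{L^1}\qquad\text{whenever }|w|_\circ\le\kappa.$$

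For $a>0$, let $\mathcal K=\{e\in\mathcal B:|e_{\mathcal W}|_\circ\le\kappa|e_{\mathcal U}|_\circ,\ |e_{\mathcal U}|_\circ\le a\}$. If $a$ is small, Theorem 4.1 shows that $e\in\mathcal K$ and $e'=\mathcal S_\eta(e)$ satisfy

$$|e'_{\mathcal W}|_\circ\le\kappa|e'_{\mathcal U}|_\circ,\qquad|e'_{\mathcal U}|_\circ\ge r|e_{\mathcal U}|_\circ,\qquad|e'_{\mathcal U}-\Lambda_\eta e_{\mathcal U}|_\circ\le\tfrac12|\Lambda_\eta e_{\mathcal U}|_\circ. \tag{15}$$

We now find an orbit that arrives in the direction $x^*$. Let $\tau(e)=e\min(1,a/|e_{\mathcal U}|_\circ)$, and let $\operatorname{cl}$ clip a field pointwise to length $\mathsf r$. On the finite-dimensional space $\mathcal U$, we have $\operatorname{cl}(x)=x+o(|x|_\circ)$. For small $a$, the maps

$$f_k(x)=\big((\tau\circ\mathcal S_\eta)^k\,\tau(\operatorname{cl}(2x))\big)_{\mathcal U}$$

are therefore continuous self-maps of the ball of radius $a$ in $\mathcal U$. Their underlying orbits stay in $\mathcal K$, and they send the boundary sphere to itself.

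On that sphere, $f_0$ is homotopic to the identity in $\mathcal U\setminus\{0\}$. By (15), $f_{k+1}$ is homotopic to $\Lambda_\eta f_k$. Thus $f_k$ has Brouwer degree $\pm1$, and it attains the value $ax^*/2$.

Along the corresponding orbit, $\tau$ never acts: a $\mathcal U$-component that reached norm $a$ would keep that norm. We have therefore found an orbit of $\mathcal S_\eta$ in $\mathcal K$ with $e^{(k)}_{\mathcal U}=ax^*/2$. By (15), $\|e^{(0)}\|\le Kr^{-k}$. By Theorem 4.1,

$$\mathrm{TV}\big(p_1^{u^{(k+1)}},\nu\big)\ge\tfrac a8\|\mathcal Ox^*\|_{L^1}-o(a),$$

uniformly in $k$. Fixing $a$ small proves (6). ∎

### B.3 Proof of Theorem 4.3

**Step 1: the bridge.** Write a state as $(s,y)\in\mathbb R\times\mathbb R^m$. Define the points $p_0<0<p_m<\dots<p_1$ by

$$p_0=-(n+1),\qquad p_k=3n+4-2k\ \ (1\le k\le n+1),\qquad p_{n+1+i}=n+1-i\ \ (1\le i\le n).$$

For a large parameter $N$, set

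$$\beta=N^m,\qquad z_j=N^{2j-1}/\beta^2,\qquad Z=\operatorname{diag}(z_1,\dots,z_m),$$

$$w_0=w_1=1,\qquad w_k=\exp(-N^{2k-2})\quad(2\le k\le m).$$

For $\varepsilon\in[0,1]$, let $\mathsf m_\varepsilon=\sum_kw_k\,\mathcal N(\beta p_k,\varepsilon)$. For $\varepsilon>0$, define a bridge through (4) by

$$e^{-\Phi(s,y)}=\mathsf m_\varepsilon(s)\,e^{-y^\top Zy/2},\qquad \mu=\mathcal N(\beta p_0,1)\otimes\mathcal N\big(0,\ Z^{1/2}C(I-C)^{-1}Z^{1/2}\big).$$

Let $\nu$ be its terminal law. The components of $X_t=(S_t,Y_t)$ are independent.

Given $S_1=s$, the law of $S_0$ is

$$\kappa_s(dx)\ \propto\ \frac{\exp\big(xs-(1+\varepsilon)x^2/2\big)}{\sum_kw_k\exp\big(\beta(p_k-p_0)x\big)}\,dx. \tag{16}$$

Its variance is at most $1$. Integration by parts shows that its mean is $s/(1+\varepsilon)+O(1)$, uniformly in $s$ and $\varepsilon$. The $s$-part of $E=\Phi-\phi$ is therefore $(\frac1\varepsilon-\frac1{1+\varepsilon})\frac{s^2}2$ plus a Lipschitz function with bounded second derivative. The $y$-part is a positive definite quadratic. Hence (A) holds.

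The $y$-block of $A_{t,1}$ is $B_t=(tI+(1-t)Z)^{-1}$. Put $\tilde Y_0=Z^{-1/2}Y_0$, $\tilde Y_1=Z^{1/2}Y_1$ and $\tilde y=Z^{1/2}y$. Then

$$\tilde Y_1-\tilde Y_0=\int_0^1Z^{1/2}B_t\,dW^y_t\sim\mathcal N(0,I),\qquad \tilde Y_0\mid\tilde Y_1\sim\mathcal N(C\tilde Y_1,C). \tag{17}$$

**Step 2: exact reduction to one variable.** For a scalar Lipschitz function $f$ and $\rho\ge0$, define

$$q_\rho f(\omega)=\frac{\int f(s)\,e^{\omega s-\rho s^2/2}\,\mathsf m_\varepsilon(ds)}{\int e^{\omega s-\rho s^2/2}\,\mathsf m_\varepsilon(ds)},\qquad\bar q_\rho f=q_\rho f*\mathcal N(0,\rho),$$

$$R_\rho f(s)=\mathbb E_{x\sim\kappa_s}\big[\bar q_\rho f(x+\rho s)\big],\qquad(D_\rho f)'(s)=\operatorname{Cov}_{x\sim\kappa_s}\big(x,\bar q_\rho f(x+\rho s)\big),$$

with $D_\rho f(\beta p_0)=0$. Differentiating in $s$ gives

$$(R_\rho f)'(s)=(D_\rho f)'(s)+\rho\,\mathbb E_{\kappa_s}\big[(\bar q_\rho f)'(x+\rho s)\big]. \tag{18}$$

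For Lipschitz $F:\mathbb R\to\mathbb C^m$, set

$$(\mathbf RF)_j=\int_0^\infty R_{\vartheta z_j}F_j\,\frac{d\vartheta}{(1+\vartheta)^2},\qquad(\mathbf DF)_j=\int_0^\infty D_{\vartheta z_j}F_j\,\frac{d\vartheta}{(1+\vartheta)^2},$$

$$T=C\mathbf R+(I-C)\mathbf D.$$

Step 5 shows that these integrals converge in the Lipschitz norm. We consider shear fields and gradient fields of the forms

$$[F]=\big(0,Z^{1/2}F(s)\big),\qquad\{G\}=\nabla\big(G(s)\cdot\tilde y\big)=\big(G'(s)\cdot\tilde y,\ Z^{1/2}G(s)\big).$$

We claim that

$$\Lambda[F]=[TF]-\{(I-C)\mathbf DF\},\qquad\Lambda\{G\}=\{CR_0G\}, \tag{19}$$

$$\mathcal O[F]=-\tilde y\cdot(I-C)\mathbf RF,\qquad\mathcal O\{G\}=-\tilde y\cdot(I-CR_0)G. \tag{20}$$

The formulas for $\{G\}$, with $G\in H^1$, follow from (8) and (17).

For a shear, $\Psi_{[F]}=-\int Z^{1/2}B_tQ_tF(S_t)\cdot dW_t^y$. Gaussian conditioning gives

$$\mathbb E[\Psi_{[F]}\mid S_{[0,1]},Y_0,Y_1]=-\Gamma\cdot(\tilde Y_1-\tilde Y_0),\qquad\Gamma=\int_0^1ZB_t^2\,Q_tF(S_t)\,dt.$$

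Substitute $\rho=t/(1-t)$. The $j$-th diagonal entry of $ZB_t^2\,dt$ becomes $z_j\,d\rho/(\rho+z_j)^2$. By (10), $Q_tf(S_t)=q_\rho f(\omega)$, where

$$\omega=S_t/(1-t)=S_0+\rho S_1+\sqrt\rho\,g,$$

and $g$ is a standard normal variable independent of the endpoints. It follows that

$$\mathbb E[\Gamma\mid S_1]=\mathbf RF,\qquad\operatorname{Cov}(S_0,\Gamma\mid S_1)=(\mathbf DF)'.$$

Independence and (17) now give the formula for $\mathcal O[F]$, together with

$$\Lambda[F]=\big(-\tilde y\cdot(I-C)(\mathbf DF)',\ Z^{1/2}C\mathbf RF\big).$$

This proves the claim.

From now on, $T$ acts on Lipschitz functions modulo constants. Suppose that $F$ is nonconstant and $TF=\lambda'F+f_0$, where $|\lambda'|>1$ and $f_0$ is constant. Since $\|CR_0\|<1$ on $L^2$, we can solve

$$(\lambda'-CR_0)G=f_0-(I-C)\mathbf DF.$$

By (5), $R_0$ maps $L^2$ into $H^1$, so $G\in H^1$. As $[f_0]=\{f_0\}$, equation (19) shows that $e=[F]+\{G\}$ satisfies $\Lambda e=\lambda'e$. This field is nonzero, because $[F]$ is not a gradient.

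The $y$-component of the eigenvalue equation is $\lambda'(F+G)=C\mathbf RF+CR_0G$. If $\mathcal Oe=0$, then (20) gives $(\lambda'-1)G=(\mathbf R-\lambda')F$, and consequently

$$\mathcal V_{\lambda'}F:=(I-CR_0)(\mathbf R-\lambda')F+(\lambda'-1)(I-C)\mathbf RF=0. \tag{21}$$

For a Gaussian source, it therefore suffices to find an eigenpair of $T$ with $\operatorname{Re}\lambda'>M$ and $\mathcal V_{\lambda'}F$ nonconstant.

**Step 3: the limit $N\to\infty$ at $\varepsilon=0$.** When $\varepsilon=0$, the operators depend only on the values $f(k):=f(\beta p_k)$. We regard them as matrices on these values, modulo constants, with the normalization $f(0)=0$. We show that for $1\le k\le m$,

$$(\mathbf RF)_j(k)\to\begin{cases}0,&\text{if }k=n+1+i\text{ and }j\le i,\\ F_j(\min(k,j)),&\text{otherwise,}\end{cases} \tag{22}$$

$$(\mathbf DF)_j(k)\to F_j(j)\,\mathbf 1\{j>n+1\},\qquad R_0f(k)\to\frac{p_k}{p_1-p_0}\,f(1). \tag{23}$$

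By linearity, we may take $f$ nondecreasing in $s$ with values in $[0,1]$. Then $q_\rho f$ is nondecreasing, and (18) gives

$$0\le R_\rho f\le1,\qquad0\le(D_\rho f)'\le(R_\rho f)'.$$

By dominated convergence, we may fix $\vartheta>0$ and take $\rho=\vartheta z_j$. Then $\rho\to0$ and $\rho\beta^2=\vartheta N^{2j-1}\to\infty$.

*The backward kernel.* The denominator in (16) lies between $\exp(\beta(p_1-p_0)x_+)$ and $m+1$ times that quantity. This has two consequences, with constants independent of $N$:

- **(a)** For $s\in[\beta/4,\beta p_1]$, the unnormalized density is at most $\exp(-\beta|x|/4)$ and is bounded below on $|x|\le1/\beta$. Hence $\mathbb E_{\kappa_s}x^2\le K/\beta^2$.
- **(b)** For $s\le0$, the density of $\kappa_s$ is at most $2(m+1)$ times that of $\mathcal N(s,1)$.

*The forward posterior.* The weights in $q_\rho f(\omega)=\sum_k\pi_k(\omega)f(k)$ are

$$\pi_k\propto w_k\exp\big(-\tfrac12\rho\beta^2(p_k-\hat\omega)^2\big),\qquad\hat\omega=\omega/(\rho\beta).$$

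The ratio $-\log w_k/(\rho\beta^2)$ tends to $0$ for $k\le j$ and to $\infty$ for $k>j$. Thus $\pi$ concentrates on the point of $\{p_0,\dots,p_j\}$ nearest to $\hat\omega$. The convergence is uniform away from the midpoints of consecutive points of this set, since the set contains both extremes $p_0$ and $p_1$.

*The limit of $\mathbf R$.* In $R_\rho f(s)$, the posterior is evaluated at

$$\hat\omega=\frac s\beta+\frac{x}{\rho\beta}+\frac{g}{\sqrt\rho\,\beta},\qquad x\sim\kappa_s.$$

By (a), $\hat\omega-s/\beta\to0$ in probability for $s\in[\beta/4,\beta p_1]$. By (b), $\hat\omega\to-\infty$ for $s=\beta p_0$.

For $j\le n+1$, the midpoint of $p_0$ and $p_j$ is $n+\frac32-j$. It exceeds $p_k$, for $k\ge1$, exactly when $k=n+1+i$ with $j\le i$. For $j>n+1$, this midpoint is at most $-\frac12$. This proves (22).

*The limit of $\mathbf D$.* We have $0\le(\bar q_\rho f)'\le\rho^{-1/2}$. By (a), the increment of $D_\rho f$ over $[\beta/4,\beta p_1]$ is at most $K/(\sqrt\rho\,\beta)$, which tends to zero. It remains to treat the interval $[\beta p_0,\beta/4]$.

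If $j\le n+1$, the point nearest to $1/4$ is $p_0$. The increment of $R_\rho f$ over this interval tends to zero, and so does that of $D_\rho f$.

If $j>n+1$, then $\rho\beta\to\infty$. By (b), $\hat\omega\to0$ at $s=0$. Thus $R_\rho f$ tends to $f(j)$ at both $s=0$ and $s=\beta/4$, and the interval between them contributes nothing. By (18) and (b), the increments of $R_\rho f$ and $D_\rho f$ over $[\beta p_0,0]$ differ by at most

$$2(m+1)\rho\,\mathbb E\int_{\mathbb R}(\bar q_\rho f)'\big((1+\rho)s+g\big)\,ds\le2(m+1)\rho\to0.$$

The increment of $R_\rho f$ there tends to $f(j)$. This proves the first limit in (23).

*The limit of $R_0$.* At $\rho=0$, we have $\pi_l\le w_l\to0$ for $l\ge2$. Integration by parts in (16) gives

$$\mathbb E_{\kappa_s}\Big[s-x-\beta\sum_l(p_l-p_0)\pi_l(x)\Big]=0.$$

At $s=\beta p_k$ with $k\ge1$, fact (a) yields $\mathbb E_{\kappa_s}\pi_1\to p_k/(p_1-p_0)$. At $s=\beta p_0$, fact (b) yields $\mathbb E_{\kappa_s}\pi_1\to0$. This completes (23).

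**Step 4: the limiting matrix.** In this step, all operators denote the limits (22)–(23). The subspace on which $F(1)=\dots=F(n+1)$ is invariant under $T$. On it, define

$$\chi=F(1),\qquad\delta_j=F_j(j)\,\mathbf 1\{j>n+1\}.$$

Let $\chi^+$ and $\delta^+$ be the same quantities for $TF$. Then $\chi^+=C(\chi-\delta)+\delta$. Since the lower right block of $C$ is diagonal, for $k=n+1+i$ we also have

$$\delta_k^+=\delta_k+\sum_{i<j\le n+1}C_{kj}\,\chi_j.$$

Subtracting gives

$$\chi^+-\delta^+=C^\circ(\chi-\delta).$$

The map $F\mapsto\chi-\delta$ is onto, so $\lambda$ is an eigenvalue of $T$.

We next show that no eigenvector of $T$ for $\lambda$ satisfies (21). For any $F$, we have $(\mathbf RF)(1)=F(1)$, and hence

$$(\mathcal V_\lambda F)(1)=(\lambda-1)\frac{p_0}{p_1-p_0}\,CF(1).$$

Suppose that $TF=\lambda F$ and $\mathcal V_\lambda F=0$. Then $F(1)=0$. The eigenvalue equation at $k=1$ gives $\delta=0$, so $\lambda F=C\mathbf RF$. If $F(1)=\dots=F(k-1)=0$, then (22) gives

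$$\lambda F(k)=C\operatorname{diag}(\mathbf 1\{j\ge k\})\,F(k).$$

Since $\lambda>1>\|C\|$, this forces $F(k)=0$. By induction, $F=0$.

By compactness of the unit sphere, we can now fix $N$ so large that the matrix $T$ at $\varepsilon=0$ has an eigenvalue $\lambda_N$ with $\operatorname{Re}\lambda_N>M$, none of whose eigenvectors is annihilated by $\mathcal V_{\lambda_N}$.

**Step 5: smoothing the wells.** We show that $\mathbf R$, $\mathbf D$ and $R_0$ converge as $\varepsilon\to0$, in operator norm on Lipschitz functions modulo constants. Explicitly,

$$q_\rho f(\omega)=\sum_k\pi_k(\omega)\,\mathbb E f\Big(\frac{\beta p_k+\varepsilon\omega}{1+\varepsilon\rho}+\sqrt{\frac{\varepsilon}{1+\varepsilon\rho}}\,g\Big),\qquad\pi_k\propto w_k\exp\frac{\omega\beta p_k-\rho\beta^2p_k^2/2}{1+\varepsilon\rho}.$$

Let $f$ be $1$-Lipschitz. Since $\sum_k\pi_k'=0$,

$$|(q_\rho f)'|\le K\sum_k|\pi_k'|+\frac{\varepsilon}{1+\varepsilon\rho}.$$

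Each $\pi_k'$ is uniformly bounded. Each $\pi_k$ is log-concave, so $\|\pi'_k\|_{L^1}\le2$. Consequently $|(\bar q_\rho f)'|\le K(1+\rho)^{-1/2}$. By (18),

$$\|R_\rho\|+\|D_\rho\|\le K(1+\rho)^{1/2},$$

uniformly in $\varepsilon$. This bound is integrable against the weights defining $\mathbf R$ and $\mathbf D$, so it suffices to treat a fixed $\rho$.

For fixed $\rho$, the functions $\pi_k'$ converge uniformly and have uniform exponential decay. Hence $(\bar q_\rho f)'$ converges uniformly in $\omega$ and $f$. We may therefore replace $\bar q_\rho f$ by its value at $\varepsilon=0$. Up to a constant, this is a bounded combination of finitely many fixed functions, which have limits at $\pm\infty$ and derivatives vanishing there.

By the mean and variance bounds after (16), both terms on the right of (18) then vanish as $|s|\to\infty$, uniformly in $\varepsilon$ and $f$. They also converge locally uniformly in $s$. This proves norm convergence.

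The limit of $T$ has finite rank. Thus $T$ has eigenvalues $\lambda_\varepsilon\to\lambda_N$, and along a subsequence their unit eigenvectors converge to an eigenvector for $\lambda_N$. For a small $\varepsilon>0$ in that subsequence, $\operatorname{Re}\lambda_\varepsilon>M$ and $\mathcal V_{\lambda_\varepsilon}F$ is nonconstant. By Step 2, this proves the theorem for a Gaussian source.

**Step 6: truncating the source.** Condition this bridge on $|X_0|\le L$, and let $\chi_L$ be the indicator of that event. By (4), the result is again a bridge, with the same $\Phi$ and the same drift. Its source is a truncated Gaussian, and its function $\phi$ is Lipschitz. It therefore satisfies (A), with the same $b$.

Let $\nu_L$ be its target. Identify $L^2(\nu_L)$ with the subspace $\{\chi_Le(X_1)\}$ of $L^2(p^\star)$. The orthogonal projection onto this subspace is

$$\Pi_L\zeta=\chi_L\,\frac{\mathbb E[\chi_L\zeta\mid X_1]}{\mathbb E[\chi_L\mid X_1]}.$$

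With $\mathcal F_t$ the natural filtration, define

$$\mathsf A\zeta=-\int_0^1\mathbb E[A_{t,1}^\top\zeta\mid\mathcal F_t]\cdot dW_t,\qquad\mathsf C_L\Psi=\Pi_L\big((\chi_LX_0-\Pi_LX_0)\Psi\big).$$

The operators (7) of the truncated bridge, extended by zero, are

$$\Lambda_L=\mathsf C_L\mathsf A\Pi_L,\qquad\mathcal O_L=\Pi_L\mathsf A\Pi_L.$$

We have $\|\Pi_L\|\le1$ and, by (5), $\|\mathsf C_L\|\le\sqrt b$. Both operators converge on bounded variables as $L\to\infty$, so they converge strongly.

Lemma B.2 holds uniformly in $L$. For large $L$, the images of the unit ball under all the $\mathsf A\Pi_L$ therefore lie in one compact set. Up to an arbitrarily small uniform error, we may thus compose these operators with a fixed finite-rank projection. After this composition they converge in norm, because their adjoints $\Pi_L\mathsf A^*$ converge strongly.

It follows that $\mathsf A\Pi_L$ converges in norm to the compact operator $\mathsf A\Pi_\infty$. Hence $\Lambda_L\to\Lambda$ and $\mathcal O_L\to\mathcal O$ in norm.

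Let $\mathsf P_L$ be the Riesz projection of $\Lambda_L$ for a small disc around $\lambda_\varepsilon$, contained in $\{\operatorname{Re}z>M\}$. Then $\mathcal O_L\mathsf P_L\to\mathcal O\mathsf P_\infty\ne0$. For large $L$, the truncated bridge therefore has a visible $M$-mode. ∎
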